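\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\vol}{\mathbf{vol}}

\begin{document}
\title{A Flow-Free Proof of Strong Locality\\ for Seeded Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow-based methods for local graph clustering can find an optimal cut near a seed set while reading only a small part of the graph. Veldt, Klymko, and Gleich proved this for a procedure that computes nothing but minimum cuts, by constructing a sequence of maximum flows alongside it. We give a proof that uses no flows and no duality. It consists of one chain of inequalities, which merges the computed cuts in reverse order, and one edge count. We obtain the same volume bound as the original proof, and show that its leading constant cannot be lowered. The argument applies unchanged to hypergraphs with arbitrary submodular cut penalties.
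\end{abstract}

\section{Introduction}
In local graph clustering one is given a small seed set $R$ in a large graph, and looks for a good cluster close to it. A method for this task is \emph{strongly local} if its work is bounded in terms of the seed set and the method's parameters, however large the graph may be.

The \alg{FlowSeed} method of Veldt, Klymko, and Gleich~\cite{VKG} achieves this by alternating two steps: solve a minimum cut problem on a subgraph $L$, then enlarge $L$ around the solution. Their main theorem~\cite[Theorem 4]{VKG} says that $L$ stays small. For a locality parameter $\varepsilon$, they prove
\begin{equation}
\label{eq:main}
\vol(L) \le \vol(R)\,(1+2/\varepsilon) + \cut(R).
\end{equation}
The statement in the arXiv version prints $1/\varepsilon$ in place of $2/\varepsilon$. This is a misprint: the proof there ends with~\eqref{eq:main}, and the text after it identifies the bound with that of~\cite{VGM}, which is also~\eqref{eq:main}. In Section~\ref{sec:tight} we show that the printed inequality fails on a graph with seven nodes.

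It is easy to see that each individual cut found by the procedure is a small set. The difficulty is that a node can belong to one cut and be dropped from the next, while $L$ keeps growing around all of them. The existing proof controls the union of the cuts through a compatible sequence of maximum flows, which the procedure itself never needs.

\paragraph{Our Contributions}
We prove~\eqref{eq:main} under the same hypotheses, for any choice of minimum cuts, using only the definition of the objective. Two operations can never raise the cost of a set: passing to an earlier subgraph, and taking the union with a minimum cut of the current subgraph. Alternating them from the last round back to the first puts all of the cuts inside one set of low cost, and such a set has small volume. The complete proof is Lemma~\ref{lem:merge} and Theorem~\ref{thm:main}, and it relies on no outside result.

\section{Background and Related Work}
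Let $G=(V,E)$ be a finite, undirected, unweighted graph in which node $v$ has degree $d_v$. For $S\subseteq V$, put $\vol(S)=\sum_{v\in S}d_v$ and let $\cut(S)$ count the edges with exactly one endpoint in $S$. For a subgraph $L=(V,E_L)$, let $\cut_L(S)$ count those that lie in $E_L$, and put $\vol(L)=2|E_L|$. Volumes of node sets always refer to degrees in $G$.

\subsection{Seed-Penalized Conductance}
Fix a seed set $R\subseteq V$, mandatory seeds $R_s\subseteq R$, a parameter $\varepsilon>0$, and penalties $p_r\ge0$ for $r\in R$. The objective of~\cite{VKG} is
\[
\pi_R(S)=\frac{\cut(S)}{\mathcal{O}_R(S)},
\qquad
\mathcal{O}_R(S)=\vol(S\cap R)-\varepsilon\,\vol(S\setminus R)-\sum_{r\in R\setminus S}p_rd_r,
\]
with $\pi_R(S)=\infty$ unless $\mathcal{O}_R(S)>0$ and $R_s\subseteq S$. For a real number $\alpha>0$ and a subgraph $L$, define
\begin{align}
f_L(S)&=\cut_L(S)-\alpha\,\mathcal{O}_R(S)+\alpha\,\vol(R) \label{eq:f1}\\
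&=\cut_L(S)+\alpha\varepsilon\,\vol(S\setminus R)+\alpha\sum_{r\in R\setminus S}(1+p_r)d_r. \label{eq:f2}
\end{align}
Minimizing $f_L$ is a minimum $s$-$t$ cut problem. \alg{FlowSeed} minimizes $\pi_R$ by minimizing $f_G$ for decreasing values of $\alpha$, each equal to the score $\pi_R$ of the best set found so far. It enforces mandatory seeds by setting $p_r=\vol(G)/\alpha$ for $r\in R_s$, which does not change $\pi_R$. We use only that the penalties are nonnegative.

\subsection{Locality Proofs Based on Maximum Flows}
Building on the cut improvement methods of Lang and Rao~\cite{LR} and Andersen and Lang~\cite{AL}, Orecchia and Zhu~\cite{OZ} obtained strong locality through a modification of Dinic's algorithm. Veldt, Gleich, and Mahoney~\cite[Theorem 3]{VGM} then proved~\eqref{eq:main} for \alg{SimpleLocal}. That algorithm maintains a flow of value at most $\alpha\vol(R)$, and explores a node $v\notin R$ only after it has sent $\alpha\varepsilon d_v$ units to the sink. The explored nodes outside $R$ therefore have volume at most $\vol(R)/\varepsilon$. See~\cite{FLGM} for a survey of these methods.

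This count requires a single flow that saturates the sink edges of all explored nodes. For a procedure that computes only cuts, the proof in~\cite{VKG} has to build one by induction over the rounds. It uses the max-flow/min-cut theorem, the saturation of every minimum cut by every maximum flow, and an augmenting path argument showing that saturated sink edges can be kept saturated as the network grows. We keep the intermediate bound $\vol(R)/\varepsilon$ and the concluding edge count from~\cite{VGM,VKG}, and dispense with all three of these ingredients. Later extensions to hypergraphs~\cite{VBK,HGV} also go through flow networks, replacing each hyperedge by a directed gadget.

\subsection{Submodular Functions}
A set function $f$ is \emph{submodular} if for all sets $S$ and $T$,
\begin{equation}
\label{eq:sub}
f(S\cup T)+f(S\cap T)\le f(S)+f(T).
\end{equation}
Cut functions are a classical example, and Lemma~\ref{lem:merge} below is a standard consequence. The same step shows that the minimizers of a submodular function form a lattice~\cite[Proposition 10.1]{Bach}. It also appears in parametric minimization~\cite{Topkis} and, under the name \emph{autarky}, in work on partial optimality~\cite{SH}. What is new here, to our knowledge, is its use backwards along the sequence of subgraphs to prove locality.

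\section{Strong Locality Without Flows}
\label{sec:proof}

\paragraph{The Meta-Procedure.}
Algorithm~\ref{alg:meta} restates~\cite[Algorithm 2]{VKG}. It maintains a set $U$ of explored nodes, and $L$ consists of the edges that meet $U$.\footnote{Our $U$ is the set $L_C$ in the pseudocode of~\cite{VKG}. One may also treat a node as explored once all of its edges happen to lie in $L$. Expanding such a node adds no edge, so this can only stop the procedure sooner, and the proof is the same.}

\begin{algorithm}[h]
\caption{The local min-cut meta-procedure of~\cite{VKG}}
\label{alg:meta}
\begin{algorithmic}
\STATE \textbf{Input:} $G$, $R$, $\alpha$, $\varepsilon$, $(p_r)$
\STATE $U\leftarrow R$
\REPEAT
\STATE $E_L\leftarrow$ the edges of $G$ with an endpoint in $U$
\STATE $S\leftarrow$ any minimizer of $f_L$
\STATE $N\leftarrow S\setminus U$; \quad $U\leftarrow U\cup N$
\UNTIL{$N=\emptyset$}
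\STATE \textbf{Return:} $S$
\end{algorithmic}
\end{algorithm}

We first check that taking the union with a minimizer never raises the objective.

\begin{lemma}
\label{lem:merge}
If $S$ minimizes $f_L$, then $f_L(T\cup S)\le f_L(T)$ for every $T\subseteq V$.
\end{lemma}
\begin{proof}
By~\eqref{eq:f2}, $f_L$ is a sum of terms, each depending only on a single node or a single edge $e$. If one of $S\cap e$ and $T\cap e$ contains the other, the term contributes equally to both sides of~\eqref{eq:sub}. Otherwise $e$ is an edge, $S$ and $T$ contain opposite endpoints, and the term contributes $0$ to the left and $2$ to the right. So $f_L$ satisfies~\eqref{eq:sub}, and the claim follows because $f_L(S\cap T)\ge f_L(S)$.
\end{proof}

The locality theorem follows by applying the lemma once for each round.

\begin{theorem}
\label{thm:main}
Suppose $\alpha=\pi_R(S_0)$ for some $S_0\subseteq V$. Then Algorithm~\ref{alg:meta} returns a minimizer of $f_G$, its final explored set satisfies $\vol(U\setminus R)\le\vol(R)/\varepsilon$, and its largest subgraph satisfies
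\[
\vol(L)=2|E_L|\le\vol(R)\,(1+2/\varepsilon)+\cut(R).
\]
\end{theorem}
\begin{proof}
Every round but the last enlarges $U$, so the algorithm stops, say after $k$ rounds. Let $f_i$ be the objective in round $i$ and $S_i$ the chosen minimizer, so that finally $U=R\cup S_1\cup\dots\cup S_k$. Edges are only ever added to $L$, so on every set
\[
f_1\le f_2\le\dots\le f_k\le f_G.
\]
In the last round $L$ contains all edges that meet $S_k$. Hence $f_G(S_k)=f_k(S_k)\le f_k(T)\le f_G(T)$ for all $T$, and the output is optimal.

\medskip\noindent\textbf{Merging the Cuts in Reverse.}
Start with the set $S_0$ and the function $f_G$. For $i=k,k-1,\dots,1$, replace the function by $f_i$ and then add $S_i$ to the set. Neither move raises the value, by the inequalities above and Lemma~\ref{lem:merge}. Thus
\begin{equation}
\label{eq:chain}
f_G(S_0)\ \ge\ f_k(S_0\cup S_k)\ \ge\ f_{k-1}(S_0\cup S_k\cup S_{k-1})\ \ge\ \cdots\ \ge\ f_1(S_0\cup S_k\cup\dots\cup S_1).
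\end{equation}
The left end equals $\alpha\vol(R)$ by~\eqref{eq:f1}, since $\cut(S_0)=\alpha\mathcal{O}_R(S_0)$. The set at the right end contains $U\setminus R$, so its value is at least $\alpha\varepsilon\vol(U\setminus R)$ by~\eqref{eq:f2}. Therefore $\vol(U\setminus R)\le\vol(R)/\varepsilon$.

\medskip\noindent\textbf{Counting Edges.}
Exactly $(\vol(R)+\cut(R))/2$ edges meet $R$, and every other edge of $L$ meets $U\setminus R$. Hence
\[
2|E_L|\le\vol(R)+\cut(R)+2\,\vol(U\setminus R)\le\vol(R)\,(1+2/\varepsilon)+\cut(R).\qedhere
\]
\end{proof}

The theorem gives a strongly-local runtime. Discard any isolated nodes of $G$. Then there are at most $1+\vol(R)/\varepsilon$ rounds. By~\eqref{eq:f2}, a node outside $R$ that meets no edge of $L$ lies in no minimizer of $f_L$, so each round is a minimum $s$-$t$ cut problem of size $O(\vol(R)(1+1/\varepsilon))$.

\section{Tightness and Extensions}
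The proof is now complete. This section shows that its constant is the right one, and records two further settings in which it applies.

\subsection{The Constant Cannot Be Lowered}
\label{sec:tight}
Take a clique on $D\ge2$ nodes, one of which is $v$, and attach two new nodes $a,b$ by the edges $ab$ and $bv$. Let $R=\{a,b\}$, with no penalties and no mandatory seeds. Then $\vol(R)=3$, $\cut(R)=1$, and $d_v=D$. Set $\alpha=\pi_R(R)=1/3$ and $\varepsilon=3/(D+1)$. This meets the customary requirement $\varepsilon\ge\vol(R)/\vol(V\setminus R)$, since $\vol(V\setminus R)=D(D-1)+1$.

In the first round $E_L=\{ab,bv\}$, and $f_L(\{a,b,v\})=D/(D+1)<1$. A set that omits $v$ costs at least $1$, because it either cuts one of these two edges or omits all of $R$. So every minimizer contains $v$, and the next subgraph has volume at least $2(D+1)$. On the other hand,
\[
\vol(R)\,(1+c/\varepsilon)+\cut(R)=c\,(D+1)+4.
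\]
Letting $D$ grow shows that the coefficient $2$ in~\eqref{eq:main} cannot be replaced by any $c<2$. For $D=5$ the graph has seven nodes and $\vol(L)\ge12$, whereas the expression with $c=1$ equals $10$. The coefficient $1$ is valid for the number of edges and for the explored volume, since Theorem~\ref{thm:main} gives $|E_L|\le\vol(U)\le\vol(R)(1+1/\varepsilon)$.

\subsection{Hypergraphs with Submodular Penalties}
Suppose each hyperedge $e$ carries a nonnegative submodular function $w_e$ on its subsets, with $w_e(\emptyset)=0$. Define $\cut_L(S)=\sum_{e\in E_L}w_e(S\cap e)$ and $d_v=\sum_{e\ni v}w_e(\{v\})$. Weighted graphs are a special case. The function $f_L$ is still submodular and still grows with $L$. The same proof therefore shows that Algorithm~\ref{alg:meta} minimizes $f_G$ and that $\vol(U\setminus R)\le\vol(R)/\varepsilon$. If $w_e(\{v\})\ge1$ whenever $v\in e$, it follows that
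\[
|E_L|\le\vol(U)\le\vol(R)\,(1+1/\varepsilon).
\]
Veldt, Benson, and Kleinberg~\cite[Theorem 4.2]{VBK} bound the number of hyperedges by $\frac32\vol(R)(1+1/\varepsilon)$ when $w_e(A)$ depends only on $|A|$, a condition that provides a reduction to a flow network. Our argument does not need that condition.

\subsection{Keeping the Subgraph as $\alpha$ Decreases}
Suppose Algorithm~\ref{alg:meta} is called for a decreasing sequence of positive values of $\alpha$, the last of which is $\pi_R(S_0)$, and that $U$ is carried over between calls instead of being reset to $R$. The function $f_L/\alpha$ has the same minimizers as $f_L$. By~\eqref{eq:f2} it can only increase when $L$ grows or $\alpha$ falls, including when $p_r=\vol(G)/\alpha$ on $R_s$. The chain~\eqref{eq:chain}, written for these rescaled functions, thus runs through all rounds of all calls, and~\eqref{eq:main} bounds the subgraph explored by the entire computation.

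\section{Conclusions and Future Work}
The locality of the meta-procedure comes from two properties of its objectives: each one is submodular, and they increase from round to round. The proof in Section~\ref{sec:proof} uses nothing about how the minimizers are found. Our bound on the number of rounds, however, allows each round to explore just one new node, and it would be interesting to know whether a different expansion rule needs far fewer rounds while keeping an equally short analysis.

\begin{thebibliography}{99}

\bibitem{AL}
R.~Andersen and K.~Lang.
\newblock An algorithm for improving graph partitions.
\newblock In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2008.

\bibitem{Bach}
F.~Bach.
\newblock Learning with submodular functions: A convex optimization perspective.
\newblock \emph{Foundations and Trends in Machine Learning}, 6(2--3), 2013. arXiv:1111.6453.

\bibitem{FLGM}
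K.~Fountoulakis, M.~Liu, D.~F. Gleich, and M.~W. Mahoney.
\newblock Flow-based algorithms for improving clusters: A unifying framework, software, and performance.
\newblock \emph{SIAM Review}, 65(1):59--143, 2023.

\bibitem{HGV}
Y.~Huang, D.~F. Gleich, and N.~Veldt.
\newblock Densest subhypergraph: Negative supermodular functions and strongly localized methods.
\newblock In \emph{The ACM Web Conference}, 2024. arXiv:2310.13792.

\bibitem{LR}
K.~Lang and S.~Rao.
\newblock A flow-based method for improving the expansion or conductance of graph cuts.
\newblock In \emph{Integer Programming and Combinatorial Optimization}, 2004.

\bibitem{OZ}
L.~Orecchia and Z.~A. Zhu.
\newblock Flow-based algorithms for local graph clustering.
\newblock In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2014. arXiv:1307.2855.

\bibitem{SH}
A.~Shekhovtsov and V.~Hlav\'a\v{c}.
\newblock On partial optimality by auxiliary submodular problems.
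\newblock arXiv:1109.1149, 2011.

\bibitem{Topkis}
D.~M. Topkis.
\newblock Minimizing a submodular function on a lattice.
\newblock \emph{Operations Research}, 26(2):305--321, 1978.

\bibitem{VBK}
N.~Veldt, A.~R. Benson, and J.~Kleinberg.
\newblock Minimizing localized ratio cut objectives in hypergraphs.
\newblock In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, 2020. arXiv:2002.09441.

\bibitem{VGM}
N.~Veldt, D.~F. Gleich, and M.~W. Mahoney.
\newblock A simple and strongly-local flow-based method for cut improvement.
\newblock In \emph{International Conference on Machine Learning}, 2016. arXiv:1605.08490.

\bibitem{VKG}
N.~Veldt, C.~Klymko, and D.~F. Gleich.
\newblock Flow-based local graph clustering with better seed set inclusion.
\newblock In \emph{SIAM International Conference on Data Mining}, 2019. Numbering follows arXiv:1811.12280.

\end{thebibliography}
\end{document}
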